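# Matrix Completion without Spurious Local Minima at Near-Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrices are usually completed by local search on a nonconvex cost function. Existing proofs that such a function has no spurious local minima assume that the $n\times n$ target is $\mu$-incoherent. They need on the order of $\mu^2r^2\kappa^2n$ observed entries, where $r$ is the rank and $\kappa$ is the condition number. We analyze a smooth factored cost function that combines a log-determinant penalty with one learned weight for each row and column. With $O(\mu rn\log^2 n)$ random entries and factors of width $O(\mu r)$, every second-order stationary point recovers the whole matrix to any prescribed accuracy. This sample size is within a factor $\log n$ of the information-theoretic limit, and it depends on neither $\kappa$ nor the accuracy. The same cost function also works without incoherence. For an arbitrary rank-$r$ matrix, $O(rn\log^2n)$ entries make every second-order stationary point accurate on 99% of the rows and columns. The number of rows and columns lost is optimal up to a factor $\log^2 n$. Both conclusions also hold at every fixed point of the corresponding reweighted nuclear norm iteration.

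## 1 Introduction

Consider the observation model

$$Y=P_\Omega(M+N),\tag{1}$$

where $M\in\mathbb R^{n\times n}$ is an unknown matrix of rank $r\ge1$ and $N$ is an arbitrary perturbation. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero, and each entry belongs to $\Omega$ independently with probability $p$.

Write $M=U\Sigma V^T$ for the compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and $\kappa=\sigma_1/\sigma_r$. A *line* is a row or a column. The *leverage* of row $i$ is $\|U_{i\cdot}\|^2$, and that of column $j$ is $\|V_{j\cdot}\|^2$. The matrix is *$\mu$-incoherent* if every line has leverage at most $\mu r/n$.

Two families of estimators are in common use. The first minimizes the nuclear norm [1]. For incoherent matrices it succeeds with $O(\mu rn\log n)$ entries [2, 3], which matches the lower bound of [4].

The second writes the estimate as $FG^T$ with $F,G\in\mathbb R^{n\times k}$ and runs local search on

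$$\|P_\Omega(Y-FG^T)\|_F^2+\text{penalty}(F,G).\tag{2}$$

Particular nonconvex algorithms now have optimal or near-optimal sample guarantees under incoherence [5, 6]. Those results concern the iterates of one method. A *landscape* guarantee covers every local minimum, and so does not depend on the initialization or the optimizer. Ge, Lee and Ma [7] proved such a guarantee for positive semidefinite matrices, and [8] extended it to general matrices. The best sample size known to us is due to Chen and Li [9]. It is of order $\mu^2r^2\kappa^2n$, up to a logarithm, in the semidefinite case. Sharp landscape results are available under restricted isometry conditions [10], but entrywise sampling does not satisfy those conditions.

This leaves two questions. Can the landscape be benign at a sample size that is linear in $r$ and free of $\kappa$? Can anything be guaranteed about all local minima when $M$ is coherent?

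We answer both with one cost function, which Section 2 introduces. Section 3 bounds the error at all of its second-order stationary points. Section 4 specializes the bound to incoherent matrices, and Section 5 to arbitrary ones. The supplementary material contains all proofs.

## 2 A Rescaled Log-Det Cost Function

The penalties in [7, 8, 9] limit the Euclidean row norms of the factors. That limit must accommodate $\sigma_1$, so it says little about components of size $\sigma_r$. We instead let the optimizer rescale the lines of the data, which controls leverage at all scales together.

***Factored Form***: Let $S=\mathrm{diag}(s)$ and $T=\mathrm{diag}(t)$ have positive diagonals, and write $\mathrm{Id}$ for the identity. Define

$$
\begin{aligned}
\mathcal L(F,G,s,t)={}&\frac Kp\Big\|P_\Omega\Big(\frac{SYT}{\lambda}-FG^T\Big)\Big\|_F^2+\log\det(\mathrm{Id}+F^TF)+\log\det(\mathrm{Id}+G^TG)\\
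&+\rho\sum_i(s_i^2-\log s_i^2)+\rho\sum_j(t_j^2-\log t_j^2).
\end{aligned}\tag{3}
$$

Here $K\ge1$ is an absolute constant, $\lambda>0$ sets the accuracy, and $\rho>0$ sets the largest leverage that the fit may use. With $X=FG^T$, the estimate is

$$\hat M=\lambda S^{-1}XT^{-1}.\tag{4}$$

Each ingredient has a history. The log-determinant is a standard surrogate for rank [11, 12]. Row and column scales appear as latent variables in robust Bayesian factorization [13]. Rescaling to equalize leverage is used in Forster's work [14], and was proposed for coherent matrix completion in [15, 16].

A *second-order stationary point* has zero gradient and positive semidefinite Hessian. Every local minimum is such a point. In the coordinates $(F,G,\log s,\log t)$, the function $\mathcal L$ is analytic and has compact sublevel sets. Gradient flow therefore converges [17], and from almost every initialization its limit is second-order stationary [18].

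***Matrix Form***: For a matrix $X$ with compact singular value decomposition $U_X\Lambda V_X^T$, put

$$W_1=(\mathrm{Id}+U_X\Lambda U_X^T)^{-1},\qquad W_2=(\mathrm{Id}+V_X\Lambda V_X^T)^{-1},\qquad H_a=\mathrm{Id}-W_a\quad(a=1,2).$$

Linearizing the log-determinants in $FF^T$ and $GG^T$ gives the reweighted nuclear norm update

$$X\leftarrow\arg\min_{X'}\ \frac Kp\Big\|P_\Omega\Big(\frac{SYT}\lambda-X'\Big)\Big\|_F^2+2\|W_1^{1/2}X'W_2^{1/2}\|_*.\tag{5}$$

This is alternated with exact minimization of (3) in each $s_i$ and $t_j$. For related reweighted methods, local convergence in matrix completion is proved in [19].

We analyze both forms through the scaled residual

$$Z=\frac Kp P_\Omega\Big(\frac{SYT}{\lambda}-X\Big).$$

**Definition 1.** A triple $(X,s,t)$ is *admissible* if it satisfies two conditions. First,

$$Z=U_X(\mathrm{Id}+\Lambda)^{-1}V_X^T+Z_\perp,\qquad U_X^TZ_\perp=0,\quad Z_\perp V_X=0,\quad\|Z_\perp\|_{\rm op}\le2.\tag{6}$$

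Second, for all $i$ and $j$,

$$\rho(1-s_i^2)=(H_1)_{ii}+\frac pK\|Z_{i\cdot}\|^2,\qquad \rho(1-t_j^2)=(H_2)_{jj}+\frac pK\|Z_{\cdot j}\|^2.\tag{7}$$

**Theorem 1.** Every fixed point of the alternating iteration (5) is admissible. If every line has at most $2pn$ observed entries and $k\ge16K\rho n$, then every second-order stationary point of (3) is admissible as well.

The number $(H_1)_{ii}$ is a regularized leverage of row $i$ in the fit. By (7), this leverage and the residual of the row add up to less than $\rho$. A row receives a small weight only when it uses most of that allowance. In particular, every weight is at most one.

## 3 Accuracy of Stationary Points

Call a line *heavy* if its leverage in $M$ exceeds $\rho/K$. Let $r_\rho\in[0,2r]$ be the total leverage of the heavy lines, and define

$$h=r_\rho+\sum_{l=1}^r\frac{\lambda}{\lambda+\sigma_l}+\frac{\|P_\Omega N\|_F^2}{p\lambda^2}.\tag{8}$$

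The three terms measure coherence, the bias of the penalty, and noise.

**Theorem 2.** There are absolute constants $K$ and $C$ with the following property. Fix $n\ge2$, a matrix $M$ and $\rho\ge1/n$, and suppose that $p\ge C\rho\log^2n$. With probability at least $1-n^{-10}$, every line has at most $2pn$ observed entries and the following holds for all $\lambda>0$ and all $N$. Every admissible triple has a set of rows $I$ and a set of columns $J$ such that

$$|I^c|+|J^c|\le\frac{Ch}{\rho},\qquad\|(\hat M-M)_{I\times J}\|_F^2\le C\lambda^2h.\tag{9}$$

The rank does not appear by itself in (9). A component of $M$ that is spread out, and large relative to $\lambda$, contributes almost nothing to $h$. This allows the number of exceptional lines to fall all the way to zero.

The proof balances two estimates. Stationarity bounds the residual and the excess rank of the fit in terms of its error. A sampling inequality then bounds the error by a small multiple of those same quantities. That inequality needs bounded row norms, which we obtain from a second rescaling used only in the analysis.

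## 4 Incoherent Matrices

If $M$ is incoherent, we can choose $\rho$ so that no line is heavy. From here on, $c$ and $C$ are positive absolute constants that may change between statements.

**Theorem 3.** Let $M$ be $\mu$-incoherent, and take

$$\rho=\frac{K\mu r}{n},\qquad p\ge\frac{C\mu r\log^2n}{n},\qquad k\ge C\mu r.$$

With probability at least $1-n^{-10}$, the following holds whenever $0<\lambda\le c\sigma_r/n$ and $\|P_\Omega N\|_F^2/p\le c\lambda^2r/n$. Every second-order stationary point of (3), and every fixed point of (5), satisfies

$$\|\hat M-M\|_F^2\le C\Big(\frac{r\lambda^3}{\sigma_r}+\frac{\|P_\Omega N\|_F^2}{p}\Big).$$

In particular, $\|\hat M-M\|_F\le\lambda$ when $N=0$.

One sample therefore serves for every accuracy. In the noiseless case, the estimates at all second-order stationary points converge uniformly to $M$ as $\lambda\to0$. The factor $\mu^2r^2\kappa^2$ of [9] is replaced by $\mu r\log^2n$, and no method can go below order $\mu r\log n$ [4].

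The guarantee differs from those of [7, 8, 9] in two other ways. It uses width $O(\mu r)$ where they use exactly $r$. It also has a bias, which is made as small as desired by the choice of $\lambda$.

## 5 Arbitrary Low-Rank Matrices

Without incoherence, some entries cannot be recovered by any method. Kelner, Li, Liu, Sidford and Tian [20] showed that a purpose-built algorithm can still complete 99% of the lines. It uses $n^{1+o(1)}r$ samples, times logarithmic factors in the accuracy. A guarantee of this kind holds at every local minimum of (3).

**Theorem 4.** Let $M$ be any matrix of rank $r$ and let $\alpha\in(0,1)$. For a suitable absolute constant $C_0$, take

$$\rho=\frac{C_0r}{\alpha n},\qquad p\ge\frac{Cr\log^2n}{\alpha n},\qquad k\ge \frac{Cr}{\alpha}.$$

With probability at least $1-n^{-10}$, the following holds whenever $\lambda>0$ and $\lambda^2\ge\|P_\Omega N\|_F^2/(pr)$. Every second-order stationary point of (3), and every fixed point of (5), satisfies

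$$\|(\hat M-M)_{I\times J}\|_F^2\le C\lambda^2r$$

on a block $I\times J$ that omits at most $\alpha n$ lines.

The sample size is independent of coherence, conditioning and accuracy. With noise, the smallest permitted $\lambda$ gives squared error $O(\|P_\Omega N\|_F^2/p)$. For a fixed $N$, this bound has expectation $O(\|N\|_F^2)$.

In terms of $p$, Theorem 4 loses $O(r\log^2n/p)$ lines. Only the logarithmic factor can be improved.

**Theorem 5.** Let $r/n\le p\le1/2$ and $N=0$. There is a distribution on matrices of rank at most $r$ such that the following holds for every estimator, with probability at least $1-ne^{-n/32}$. Any block on which the Frobenius error is less than one omits at least $\min\{r/(4p),\,n/8\}$ lines.

## 6 Conclusion

A log-determinant penalty with learned row and column weights gives matrix completion a benign landscape at nearly the optimal sample size. Conditioning plays no part in that sample size, and coherence only determines how many lines are lost. We have not bounded the time that local search takes, and the proof does not cover width exactly $r$. It also remains open whether $\log^2n$ can be lowered to $\log n$.

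---

# Supplementary Material

Throughout, $P_I$ is the coordinate projector onto an index set $I$, and $P_{\mathcal A}$ is the orthogonal projector onto a subspace $\mathcal A$. For a projector $\Pi$ we write $\Pi^\perp=\mathrm{Id}-\Pi$. We often use

$$\|AB\|_*\le\|A\|_F\|B\|_F,\qquad 2\|E\|_*=\min_{E=AB^T}\big(\|A\|_F^2+\|B\|_F^2\big).$$

## A Proof of Theorem 1

At a fixed point of (5), we have $Z=W_1^{1/2}\bar ZW_2^{1/2}$, where $\bar Z$ is a subgradient of the nuclear norm at $U_X\Lambda(\mathrm{Id}+\Lambda)^{-1}V_X^T$. This gives (6) with $\|Z_\perp\|_{\rm op}\le1$.

At a stationary point of (3),

$$ZG=F(\mathrm{Id}+F^TF)^{-1},\qquad Z^TF=G(\mathrm{Id}+G^TG)^{-1}.$$

Computing $F^TZG$ from each equation shows that $F^TF=G^TG$. Hence $F=U_X\Lambda^{1/2}O^T$ and $G=V_X\Lambda^{1/2}O^T$ for some $O$ with orthonormal columns. Substituting these gives (6), apart from the norm bound.

In both cases $ZX^T=H_1$. Stationarity in $s_i$ gives

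$$\rho(1-s_i^2)=\sum_jZ_{ij}(SYT/\lambda)_{ij}=(ZX^T)_{ii}+\frac pK\|Z_{i\cdot}\|^2.$$

The same calculation applies to columns, so (7) holds.

It remains to bound $Z_\perp$ at a second-order stationary point. Suppose that $Z_\perp\neq0$, and let $x,y$ be its leading unit singular vectors. Then $F^Tx=G^Ty=0$. For a unit vector $v\in\mathbb R^k$, move along $(F+axv^T,\,G+ayv^T)$. Each log-determinant increases by at most $a^2$. The coefficient of $a^2$ in $\mathcal L$ is nonnegative, so

$$2\|Z_\perp\|_{\rm op}\le2+\frac{2K}{p}\Big(\|P_\Omega(x(Gv)^T)\|_F^2+\|P_\Omega((Fv)y^T)\|_F^2\Big).\tag{10}$$

By (7), $\operatorname{tr}H_1\le\rho n$. Therefore $F^TF$ has at least $k-2\rho n\ge k/2$ orthonormal eigenvectors with eigenvalue at most one. Summing over these eigenvectors gives $\sum_v(Gv)_j^2\le2(H_2)_{jj}\le2\rho$, and likewise for $F$.

By the degree bound, each squared norm in (10) has average at most $8\rho pn/k$ over these eigenvectors. Thus $\|Z_\perp\|_{\rm op}\le1+16K\rho n/k\le2$. ∎

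## B Two Lemmas

The first lemma is related to restricted strong convexity [21] and to max-norm bounds [22]. Its useful feature is that the fixed factors do not appear in the remainder term. The proof follows the random sparsification and level-set method of [23, 24].

**Lemma 1.** Fix $U_0,V_0\in\mathbb R^{n\times r}$ whose rows have squared norm at most $\tau$. With probability at least $1-n^{-11}$, the following holds for all $A,B,F',G'$ whose rows have squared norm at most $\tau$. The matrix $E=AV_0^T+U_0B^T+F'G'^T$ satisfies

$$\|E\|_F^2\le\frac{96}{p}\|P_\Omega E\|_F^2+\frac{C\tau\log^2n}{p}\,\beta,\qquad \beta=\|A\|_F^2+\|B\|_F^2+\|F'\|_F^2+\|G'\|_F^2.$$

The number of columns of $F'$ and $G'$ is unrestricted.

*Proof.* We use two published facts.

- **Dual Sudakov inequality** [25]. In any seminorm $\|\cdot\|$, a Euclidean ball of radius $a$ has a $u$-net of log-cardinality at most $C(a\,\mathbb E\|\gamma\|/u)^2$, where $\gamma$ is a standard Gaussian vector.
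- **Grothendieck's inequality**, with constant less than two [26]. Any matrix of inner products between two families of vectors in the unit ball equals $2\,\mathbb E[\zeta\zeta'^T]$ for some random pair of sign vectors $\zeta,\zeta'$.

By homogeneity, take $\tau=1$. It suffices to prove the bound with $\beta$ replaced by $m$, for each $m\in\{1,\dots,4n\}$ and all representations with $\beta\le m$. Indeed, for $\beta\ge1$ we take $m=\lceil\beta\rceil$. For $0<\beta<1$, we multiply $A,B$ by $\beta^{-1/2}$ and $F',G'$ by $\beta^{-1/4}$, and take $m=1$.

***An entrywise net.*** Fix $u\in(0,1]$. We claim that these matrices $E$ have an entrywise $3u$-net of log-cardinality at most $Cm\log n/u^2$.

Give each row $z$ of $A,B,F',G'$ the label $\lfloor\|z\|^2/u^2\rfloor$. The labels sum to at most $m/u^2$, so there are at most $(4n+1)^{m/u^2}$ labelings. Fix one. An inner product involving a row with label zero is at most $u$ in absolute value, and we approximate it by zero.

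A row of $A$ with label $q\ge1$ has squared norm at most $2qu^2$. Apply the dual Sudakov inequality to the seminorm $z\mapsto\|V_0z\|_\infty$, whose Gaussian mean is at most $\sqrt{2\log 2n}$. The corresponding row of $AV_0^T$ then has a $u$-net of log-cardinality $Cq\log n$. The term $U_0B^T$ is handled in the same way.

For rows of $F'$ and $G'$ with labels $q_i,q_j'\ge1$, put $a_i=2q_iu^2\le2$ and $a_j'=2q_j'u^2\le2$. Grothendieck's inequality gives

$$(F'G'^T)_{ij}=2\sqrt{a_ia_j'}\ \mathbb E[\zeta_i\zeta_j'].$$

Take independent copies of $(\zeta,\zeta')$, and estimate entry $(i,j)$ from the first $m_0\min(q_i,q_j')$ copies. Since $a_ia_j'\le4u^2\min(q_i,q_j')$, Hoeffding's inequality bounds the probability of an error above $u$ by $2e^{-m_0/32}$. For $m_0=\lceil32\log(4n^2)\rceil$, some outcome is therefore accurate on all entries. The approximation is specified by $m_0q_i$ signs for row $i$ and $m_0q_j'$ signs for column $j$. This proves the claim.

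***Level sets.*** For a fixed set $\Gamma$ of entries, $\mathbb Ee^{-|\Gamma\cap\Omega|}\le e^{-p|\Gamma|/2}$. Hence $p|\Gamma|\le2|\Gamma\cap\Omega|+2a$ except with probability $e^{-a}$.

Apply this to the set where a net element has magnitude at least $6u$. Take a union bound over all net elements, all $m$, and $u=2^{-l}$ for $0\le l\le\lceil\log_2n\rceil$. With probability at least $1-n^{-11}$, every $E$ then satisfies

$$\#\{|E_{ij}|\ge9u\}\le\frac2p\,\#\{(i,j)\in\Omega:|E_{ij}|\ge3u\}+\frac{Cm\log n}{pu^2}.$$

All entries of $E$ have magnitude at most $3$, so

$$\|E\|_F^2\le81+\sum_u(18u)^2\,\#\{|E_{ij}|\ge9u\}.$$

Finally, $\sum_uu^2\,\mathbf 1\{|z|\ge3u\}\le4z^2/27$ for every real $z$, and there are $O(\log n)$ levels. Combining these bounds proves the lemma. ∎

**Lemma 2.** Let $Q$ have orthonormal columns, and let $D$ be diagonal with entries in $[0,1]$. Suppose that $D_{ii}^2\ge1/2$ outside a set $\Gamma$ with $\|P_\Gamma Q\|_F^2\le g$. Let $\Pi$ project onto the column space of $DQ$. Then:

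(a) At most $2g$ singular values of $DQ$ are below $1/2$.

(b) If $\|L\|_{\rm op}\le1$, then $\|L\Pi\|_F^2\le2g+4\|LDQ\|_F^2$.

(c) For every $E$, we can write $\Pi E=DQB^T+E'$ with $\|B\|_F\le2\|E\|_F$ and $\|E'\|_*\le\sqrt{2g}\,\|E\|_F$.

*Proof.* We have $Q^TD^2Q\succeq\frac12(\mathrm{Id}-Q^TP_\Gamma Q)$, and $Q^TP_\Gamma Q$ has at most $2g$ eigenvalues above $1/2$. This gives (a).

Split $\Pi=\Pi'+\Pi''$, where $\Pi'$ corresponds to the singular values that are at least $1/2$. Then $\Pi'\preceq4DQQ^TD$ and $\operatorname{rank}\Pi''\le2g$. These two facts give (b), and they give (c) with $E'=\Pi''E$. ∎

## C Proof of Theorem 2

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant **that does not depend on $K$**. The value of $K$ is chosen in the last step.

Put $\tau=K\rho$. Let $\mathcal D_0$ be the set of heavy lines, and let $U_0,V_0$ be $U,V$ with the corresponding rows set to zero. These matrices do not depend on $\Omega$. We condition on the event of Lemma 1 for $U_0,V_0$ with parameter $3\tau$. We also condition on the degree bound, which fails with probability at most $2ne^{-pn/3}\le n^{-11}$. The rest of the proof is deterministic.

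Fix an admissible triple and set

$$\tilde M=\frac{SMT}\lambda,\qquad E=\tilde M-X,\qquad R=\frac pK\|Z\|_F^2=\frac Kp\Big\|P_\Omega\Big(E+\frac{SNT}{\lambda}\Big)\Big\|_F^2.$$

Let $b$ and $\nu$ be the second and third terms of (8). Let $\mathcal D_1$ be the set of lines whose squared weight is below $1/2$, and put $e=\rho|\mathcal D_1|$.

***Step 1: An auxiliary rescaling.*** The idea of shrinking a few rows to enforce a uniform bound appears, for leverage scores, in [27].

Let $\Phi=\mathrm{diag}(\phi)$ and $\Psi=\mathrm{diag}(\psi)$ vanish on $\mathcal D_0$ and have entries in $(0,1]$ elsewhere. Define $\beta(\Phi,\Psi)$ as the minimum of $\|A\|_F^2+\|B\|_F^2+\|F'\|_F^2+\|G'\|_F^2$ over all representations

$$\Phi E\Psi=A(\Psi TV)^T+(\Phi SU)B^T+F'G'^T,\qquad F',G'\in\mathbb R^{n\times n}.\tag{11}$$

Multiplying $\phi_i$ and row $i$ of $[A,F']$ by the same positive number preserves (11), and the same is true for columns. In particular, $\beta$ is continuous. Hence

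$$\beta(\Phi,\Psi)-\tau\sum_{i\notin\mathcal D_0}\log\phi_i^2-\tau\sum_{j\notin\mathcal D_0}\log\psi_j^2$$

attains its minimum. Fix a minimizer, its value $\beta=\beta(\Phi,\Psi)$, and an optimal representation (11).

Let $m_i$ be the squared norm of row $i$ of $[A,F']$. By optimality, $m_i=0$ on $\mathcal D_0$. For any other row, multiplying $\phi_i$ by $\exp(a)$ gives

$$(\exp(2a)-1)m_i-2\tau a\ge0$$

for every feasible $a$. Letting $a\uparrow0$ shows that $m_i\le\tau$. If $\phi_i<1$, letting $a\downarrow0$ shows that $m_i=\tau$. The rows of $[B,G']$ behave in the same way.

The set $\mathcal D_2$ of lines whose auxiliary scale lies in $(0,1)$ therefore has size at most $\beta/\tau$. Let $I_0$ and $J_0$ be the rows and columns outside $\mathcal D_0\cup\mathcal D_2$. Define

$$\hat E=\Phi E\Psi,\qquad\varepsilon=\|\hat E\|_F,\qquad E_0=P_{I_0}EP_{J_0},\qquad w=\rho|\mathcal D_0\cup\mathcal D_2|.$$

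Note that $\|E_0\|_F\le\varepsilon$. Let $g$ be the total leverage in $M$ of the lines in $\mathcal D=\mathcal D_0\cup\mathcal D_1\cup\mathcal D_2$. The definition of a heavy line gives

$$w\le Kr_\rho+\beta/K,\qquad g\le r_\rho+(e+\beta)/K.\tag{12}$$

Lemma 2 applies, with this $g$, to each of $P_{I_0}SU$, $\Phi SU$, $P_{J_0}TV$ and $\Psi TV$.

***Step 2: The singular values of the fit.*** Let $\xi_1\ge\xi_2\ge\dots$ be the singular values of $X$, including zeros. Set

$$\delta=\sum_{l\le r}\frac1{1+\xi_l},\qquad x=\sum_{l>r}\frac{\xi_l}{1+\xi_l},\qquad\eta=\sum_{l:\,\xi_l\le1}\xi_l.$$

Then

$$\operatorname{tr}H_1=\operatorname{tr}H_2=r-\delta+x,\qquad\eta\le2\delta+2x.\tag{13}$$

Let $a_l$ be the singular values of $P_{I_0}\tilde MP_{J_0}=(P_{I_0}SU)\Sigma(P_{J_0}TV)^T/\lambda$. Raise the singular values of the two outer factors to $1/2$ wherever they are smaller. By Lemma 2(a), this changes the product by a matrix of rank at most $4g$. The $l$th singular value of the new product is at least $\sigma_l/(4\lambda)$. By interlacing,

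$$\sum_{l\le r}(1+a_l)^{-1}\le4g+4b.$$

Let $a_l'\le\xi_l$ be the singular values of $P_{I_0}XP_{J_0}$. Treating the cases $|a_l-a_l'|\le1$ and $|a_l-a_l'|>1$ separately gives

$$(1+a_l')^{-1}\le2(1+a_l)^{-1}+(a_l-a_l')^2.$$

Mirsky's inequality gives $\sum_l(a_l-a_l')^2\le\|E_0\|_F^2$. Therefore

$$\delta\lesssim b+g+\varepsilon^2.\tag{14}$$

***Step 3: Using stationarity.*** Put

$$\bar Z=U_XV_X^T+Z_\perp,\qquad\bar X=W_1^{1/2}XW_2^{1/2},\qquad\bar E=W_1^{1/2}E_0W_2^{1/2}.$$

From (6),

$$Z=W_1^{1/2}\bar ZW_2^{1/2},\quad\|\bar Z\|_{\rm op}\le2,\quad\bar X\bar Z^T=H_1,\quad\bar X=H_1^{1/2}U_XV_X^TH_2^{1/2}.$$

Let $\mathcal A$ be the column space of $P_{I_0}SU$. Let $\mathcal K$ be its orthogonal complement among the vectors supported on $I_0$. Let $L$ project onto $W_1^{-1/2}\mathcal K$, and let $L'$ project onto the range of $W_2^{1/2}P_{J_0^c}$. Define

$$d=\operatorname{tr}(LH_1),\qquad q=\|L^\perp W_1^{1/2}P_{I_0}\|_F^2.$$

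The range of $L^\perp$ is $W_1^{1/2}\mathcal K^\perp$. It contains the range of $W_1^{1/2}P_{I_0^c}$ and has dimension at most $|I_0^c|+r$. Hence

$$q+\operatorname{tr}(L^\perp H_1)=\operatorname{rank}L^\perp-\operatorname{tr}(P_{I_0^c}W_1)\le r+\operatorname{tr}(P_{I_0^c}H_1)\le r+w,$$

where the last inequality uses (7). Together with (13), this gives

$$q+x\le d+\delta+w.\tag{15}$$

The same calculation for $L'$, which has rank $|J_0^c|$, gives

$$\|P_{J_0}W_2^{1/2}L'\|_F^2+\operatorname{tr}(L'H_2)\le w.\tag{16}$$

The rows of $LW_1^{1/2}$ lie in $\mathcal K$, so they are supported on $I_0$ and annihilate $\tilde M$. The columns of $W_2^{1/2}L'^\perp$ are supported on $J_0$. Therefore $L\bar EL'^\perp=-L\bar XL'^\perp$, and so

$$\bar E=L^\perp\bar E+L\bar EL'-L\bar X+L\bar XL'.$$

Pair this identity with $\bar Z$. The third term contributes exactly $-d$. We bound the other three by twice their nuclear norms, using (16), and obtain

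$$\langle Z,E_0\rangle\le2\varepsilon\sqrt q+2\varepsilon\sqrt w-d+2\sqrt{dw}.$$

By (7), the entries outside $I_0\times J_0$ contribute at most $w$ to $R$. By Cauchy–Schwarz, those inside contribute at most $\langle Z,E_0\rangle+\sqrt{KR\nu}$. Using (15), we obtain

$$R+d\le w+\sqrt{KR\nu}+2\varepsilon\sqrt{d+\delta+w}+2\varepsilon\sqrt w+2\sqrt{dw}.$$

The arithmetic–geometric mean inequality and (13)–(15) now give

$$R+d+\eta\les\!\!\!\!\!\!\phantom{.}\ \ \lesssim\ \Delta,\qquad\text{where}\quad\Delta:=w+g+\varepsilon^2+b+K\nu.\tag{17}$$

We will also use

$$\operatorname{tr}(P_{\mathcal K}H_1)\le d.\tag{18}$$

To see this, let $O$ be an orthonormal basis of $\mathcal K$. Then

$$\operatorname{tr}(LW_1)=\operatorname{tr}\big[(O^TW_1^{-1}O)^{-1}\big]\le\operatorname{tr}(O^TW_1O).$$

Subtracting both sides from $\dim\mathcal K$ gives (18).

***Step 4: Counting small weights.*** For each row in $\mathcal D_1$, the right side of (7) exceeds $\rho/2$. When we sum over these rows, the residual terms contribute at most $R$, and the rows outside $I_0$ contribute at most $w$.

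Let $\Gamma$ be the set of rows in $\mathcal D_1\cap I_0$. Since $P_{I_0}=P_{\mathcal K}+P_{\mathcal A}$, inequality (18) and Lemma 2(b) give

$$\operatorname{tr}(P_\Gamma H_1)\le2\operatorname{tr}(P_{\mathcal K}H_1)+2\|P_\Gamma P_{\mathcal A}\|_F^2\le2d+12g.$$

Steps 3 and 4 apply equally with rows and columns exchanged. Hence

$$e\lesssim\Delta.\tag{19}$$

***Step 5: Bounding the representation cost.*** Let $\Pi_1$ and $\Pi_2$ project onto the column spaces of $\Phi SU$ and $\Psi TV$. Put $E_\perp=\Pi_1^\perp\hat E\Pi_2^\perp$, so that

$$\hat E=\Pi_1\hat E+\Pi_1^\perp\hat E\Pi_2+E_\perp.$$

Applying Lemma 2(c) to the first two terms produces a representation of the form (11). This shows that

$$\beta\lesssim\varepsilon^2+g+\|E_\perp\|_*.\tag{20}$$

Split $X=X_++X_-$ according to whether the singular values exceed one. Then $\|X_-\|_*=\eta$ and $\|X_-\|_F^2\le\eta$. Let $U_+$ hold the left singular vectors of $X_+$, and let $\Pi_+$ project onto the column space of $\Phi U_+$.

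Since $\Phi\tilde M\Psi\Pi_2^\perp=0$, we have

$$\Phi X_+\Psi\Pi_2^\perp=-(\hat E+\Phi X_-\Psi)\Pi_2^\perp.$$

This matrix has Frobenius norm at most $\varepsilon+\sqrt\eta$, and its columns lie in the range of $\Pi_+$. As $E_\perp=-\Pi_1^\perp\Phi X\Psi\Pi_2^\perp$, it follows that

$$\|E_\perp\|_*\le\|\Pi_1^\perp\Pi_+\|_F\,(\varepsilon+\sqrt\eta)+\eta.\tag{21}$$

We have $U_+U_+^T\preceq2H_1$, so $\|P_{I_0^c}U_+\|_F^2\le2w$. Lemma 2(b), applied to $\Phi U_+$, gives

$$\|\Pi_1^\perp\Pi_+\|_F^2\le4w+4\|\Pi_1^\perp\Phi U_+\|_F^2.$$

Now write $\Phi U_+=\Phi P_{I_0^c}U_++P_{\mathcal K}U_++P_{\mathcal A}U_+$. The first term has squared Frobenius norm at most $2w$. By (18), the second has squared Frobenius norm at most $2d$.

For the third term, $\Pi_1^\perp P_{I_0}SU=-\Pi_1^\perp P_{I_0^c}\Phi SU$ has squared Frobenius norm at most $g$. Lemma 2(b) then gives $\|\Pi_1^\perp P_{\mathcal A}\|_F^2\le6g$. Altogether, $\|\Pi_1^\perp\Pi_+\|_F^2\lesssim w+d+g$. By (17), (20) and (21),

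$$\beta\lesssim\Delta.\tag{22}$$

***Step 6: Using the sample.*** Let $S_0$ and $T_0$ be diagonal, equal to $S$ and $T$ outside $\mathcal D$, and equal to one on $\mathcal D$. Their diagonal entries lie in $[2^{-1/2},1]$. Thus $E'=S_0^{-1}\hat ET_0^{-1}$ satisfies

$$|\hat E_{ij}|\le|E'_{ij}|\le2|E_{ij}|.$$

We can write $S_0^{-1}\Phi SU=U_0-U_1$ and $T_0^{-1}\Psi TV=V_0-V_1$, where $U_1$ and $V_1$ are supported on $\mathcal D$. Each row of $U_1$ or $V_1$ is the corresponding row of $U_0$ or $V_0$, multiplied by a number in $[0,1]$. These rows therefore have squared norm at most $\tau$, and $\|U_1\|_F^2+\|V_1\|_F^2\le g$.

With $A'=S_0^{-1}A$ and $B'=T_0^{-1}B$, the optimal representation from Step 1 becomes

$$E'=A'V_0^T+U_0B'^T+\big[S_0^{-1}F',\,-A',\,-U_1\big]\big[T_0^{-1}G',\,V_1,\,B'\big]^T.$$

All rows of these factors have squared norm at most $3\tau$. The cost of this representation in Lemma 1 is at most $4\beta+g$. Moreover, $\|P_\Omega E\|_F^2/p\le2R/K+2\nu$. If $p\ge K^2\rho\log^2n$, Lemma 1 therefore gives

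$$\varepsilon^2\lesssim\frac{R+\beta+g}{K}+\nu.\tag{23}$$

***Step 7: Closing the estimates.*** Let $\Theta=R+e+\beta$. Inequalities (17), (19) and (22) give $\Theta\lesssim\Delta$. Inequalities (12) and (23) give $\Delta\lesssim\Theta/K+Kh$. Hence

$$\Delta\le C_1(\Delta/K+Kh)$$

for an absolute constant $C_1\ge1$ that does not depend on $K$. Choosing $K=2C_1$ yields $\Delta\le K^2h$.

Let $I$ and $J$ be the rows and columns outside $\mathcal D$. Then

$$|I^c|+|J^c|\le\frac{w+e}{\rho}\le\frac{Ch}{\rho}.$$

On $I\times J$, we have $|\hat M_{ij}-M_{ij}|=\lambda|E_{ij}|/(s_it_j)\le2\lambda|\hat E_{ij}|$. The squared error on this block is thus at most $4\lambda^2\varepsilon^2\le C\lambda^2h$. ∎

## D Proofs of Theorems 3–5

In Theorems 3 and 4, the assumption on $k$ ensures that $k\ge16K\rho n$. By Theorem 1, all the points in question are admissible on the event of Theorem 2.

***Proof of Theorem 3.*** No line is heavy, so

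$$h\le\frac{r\lambda}{\sigma_r}+\frac{\|P_\Omega N\|_F^2}{p\lambda^2}\le\frac{2cr}{n}\le2c\rho.$$

For small enough $c$, (9) gives $|I^c|+|J^c|<1$, so the block is the whole matrix. The error bound follows from (9). Since $h\le2c$, that bound is at most $\lambda^2$ when $c$ is small. ∎

***Proof of Theorem 4.*** Here $h\le2r+r+r=4r$. Apply (9), with $C_0$ equal to four times the constant in Theorem 2. ∎

***Proof of Theorem 5.*** Let $m=\lfloor1/(2p)\rfloor\ge1/(4p)$, and choose $r$ disjoint groups of $m$ rows. For each group and each column, fill the $m$ corresponding entries with one common sign. Choose these signs independently and uniformly, and set all other rows to zero. The resulting matrix has rank at most $r$.

Each sign is unobserved with probability $(1-p)^m\ge1/2$, independently of the others. Given the data and the estimate, the unobserved signs remain independent and uniform. At each such entry, the error is at least one with probability at least $1/2$.

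In each of the $rm$ rows, the number of errors of size at least one therefore stochastically dominates a $\mathrm{Binomial}(n,1/4)$ variable. By Hoeffding's inequality and a union bound, all of these rows have at least $n/8$ such errors with probability at least $1-ne^{-n/32}$. A block with error less than one must then omit either all $rm$ rows or at least $n/8$ columns. ∎
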